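# Mean-field equations for open Dicke models with a growing number of modes: sharp error and long-time pattern retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean-field equations of the open multimode Dicke model are known to be exact for $N\to\infty$ spins when the number $M$ of modes is fixed, time is fixed, and the initial state has no macroscopic fluctuations. We relax each of these restrictions. Let $M\le N$, and let the coupling matrix have bounded entries and norm $O(\sqrt N)$, as it does for random patterns. We prove that smooth macroscopic observables follow the mean-field flow up to an error $Ce^{Ct}M/N$ in operator norm. This covers every initial state, once the classical initial condition is sampled from its Husimi distribution. For $\pm1$ couplings and bounded frequencies the order $M/N$ is attained, so that $M=o(N)$ is the sharp threshold. For random patterns, damped modes and a concentrated initial state correlated with only one pattern, we further prove that overlaps and mode amplitudes obey mean-field theory for all times $t=o(N/M)$. Here the mean-field trajectory must approach a stationary point satisfying an explicit stability condition. For identical modes away from the critical coupling, almost every trajectory does.

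---

Spins coupled to several lossy cavity modes can act as an associative memory, in which each mode encodes one pattern [1,2]. The usefulness of such a memory depends on how many patterns it holds and on how long it keeps them. Both questions are commonly studied through mean-field equations, so one needs to know how far these equations can be trusted as the number of modes and the time grow.

Carollo and Lesanovsky [3] proved that the equations are exact for $N\to\infty$ spins, at fixed number $M$ of modes and at fixed time, if the macroscopic operators initially have vanishing variance. Their argument groups the spins into $2^{M-1}$ large spins and yields a Gronwall rate that is exponential in $M$. For product initial states it reaches times of order $\log N$. Earlier theorems treat lasers and cavities with a fixed number of modes [4,5]. Later ones cover operator-valued rates, time-dependent generators and power-law interactions [6], give relative-entropy estimates for exchangeable particles [7], and decompose the collective spin dynamics of superpositions of clustering states [8]. Fields with square-summable couplings have also been treated [9], whereas here the sum of the squared couplings diverges with $M$. The regime $M=o(N)$ is familiar from the equilibrium Hopfield model [10], but we know of no corresponding theorem for the Dicke dynamics.

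In this paper we prove three results. Theorem 1 compares the quantum and mean-field evolutions in operator norm, with error $M/N$ and a rate independent of $M$. Theorem 2 gives the mean-square version for weakly correlated states and shows that the order $M/N$ is optimal. Theorem 3 reaches all times $o(N/M)$, for random patterns and stable single-pattern trajectories.

We build on several known ideas. We use coherent-state symbols [11] and an exact second-order equation for the Husimi function, of the kind derived by Altland and Haake for one large spin and one mode [12]. Theorem 1 is of Egorov type, like the results of Refs. [13], and its sampling rule resembles the discrete truncated Wigner method [14]. Theorem 3 adapts the energy–Casimir approach to stability [15]. The new ingredients are a bound on the second derivatives of the flow that is linear in $M$ and uniform in $N$, and an entropy bound that lets the energy control the quantum state for long times.

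**Open multimode Dicke models.—** We consider $N$ spins with Pauli vectors $\sigma^{(k)}$, and $M\le N$ bosonic modes $a_\mu$. As in Ref. [3], observables evolve with the generator

$$
\mathcal L[X]=i[H,X]+\sum_{\mu=1}^M\kappa_\mu\Big(a_\mu^\dagger Xa_\mu-\tfrac12\{a_\mu^\dagger a_\mu,X\}\Big),\tag{1}
$$

$$
H=\Omega\sum_{k=1}^N\sigma_x^{(k)}+\sum_{\mu}\Omega_\mu a_\mu^\dagger a_\mu+\frac g{\sqrt N}\sum_{\mu,k}G_{\mu k}(a_\mu+a_\mu^\dagger)\sigma_z^{(k)} .\tag{2}
$$

Our $N$ and $g>0$ are called $N_{\rm sp}$ and $g_0$ there. Throughout, the real matrix $G$ and the loss rates satisfy

$$
|G_{\mu k}|\le1,\qquad \|G\|\le K\sqrt N,\qquad 0\le\kappa_\mu\le\kappa,\tag{3}
$$

with $K\ge1$ and $\kappa$ fixed. For independent unbiased signs, $K=3$ is admissible with probability tending to one, because an $N\times N$ sign matrix has norm $(2+o(1))\sqrt N$ [16].

We write $\omega_t(X)=\mathrm{Tr}(\rho_tX)$ for the evolved state. The macroscopic operators are the vector-valued overlaps and the rescaled amplitudes,

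$$
\hat\xi_\mu=\frac1N\sum_kG_{\mu k}\,\sigma^{(k)},\qquad \hat\alpha_\mu=\frac{a_\mu}{\sqrt N}.\tag{4}
$$

**Mean-field dynamics.—** When $2^M\gg N$ the spins cannot be grouped into large blocks, so we keep one vector $m_k\in\mathbb R^3$ per spin. The mean-field equations are

$$
\begin{aligned}
\dot m_k&=2(\Omega e_x+h_ke_z)\times m_k, & h_k&=2g\sum_\mu G_{\mu k}\,\mathrm{Re}\,\alpha_\mu,\\
\dot\alpha_\mu&=-\Big(i\Omega_\mu+\frac{\kappa_\mu}2\Big)\alpha_\mu-ig\,\xi_{z,\mu},\qquad & \xi_\mu&=\frac1N\sum_kG_{\mu k}m_k .
\end{aligned}\tag{5}
$$

We abbreviate them as $\dot x=b(x)$, with $x=(m,\alpha)$. Their flow $\Phi_t$ conserves each $|m_k|$ and therefore preserves the convex set $\mathcal X=\{x:|m_k|\le3\ \forall k\}$. Derivatives on $\mathcal X$ are measured in the operator norms induced by

$$
\|x\|^2=\frac1N\sum_k|m_k|^2+\sum_\mu|\alpha_\mu|^2 .
$$

To compare with the quantum dynamics we use the coherent-state measurement

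$$
\Pi(x)\,dx=\bigotimes_k\Big(1+\tfrac13m_k\cdot\sigma^{(k)}\Big)dm_k\ \bigotimes_\mu\frac N\pi\,|\sqrt N\alpha_\mu\rangle\langle\sqrt N\alpha_\mu|\,d^2\alpha_\mu ,\tag{6}
$$

where $dm_k$ is the uniform probability measure on the sphere $|m_k|=3$. It defines the Husimi probability density $Q_t(x)=\omega_t(\Pi(x))$ and the operators $\mathrm{Op}[F]=\int F\,\Pi\,dx$. The radius $3$ is chosen so that $\mathrm{Op}[m_k]=\sigma^{(k)}$.

**Theorem 1.** *Assume (3) and set $L=7gK$, $\gamma=\kappa/4+3gK$. Let $F$ be a bounded real $C^2$ function on $\mathcal X$ with $\|DF\|+\|D^2F\|\le1$. Then, for all $t\ge0$,*

$$
\big\|e^{t\mathcal L}\big[\mathrm{Op}[F]\big]-\mathrm{Op}[F\circ\Phi_t]\big\|\le\frac\gamma L\big(e^{2Lt}-1\big)\frac MN .\tag{7}
$$

*Outline of the proof.* Complete proofs of all theorems are in the Supplemental Material. The generator acts on symbols as $b\cdot\nabla+N^{-1}\mathcal D$, where $\mathcal D$ is a sum of only $2M$ second directional derivatives. We show that $|\mathcal D(F\circ\Phi_t)|\le2\gamma Me^{2Lt}$ and integrate in time.

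One may take for $F$ any component of an overlap. Then, for every initial state, $\omega_t(\hat\xi_\mu)$ is obtained up to $O(M/N)$ by sampling $x$ from $Q_0$, solving (5) and averaging.

For weakly correlated states a single trajectory suffices. Given curves $\bar\xi(t)$ and $\bar\alpha(t)$, let $A_\mu=\hat\alpha_\mu-\bar\alpha_\mu(t)$ and

$$
\mathcal E_N(t)=\sum_{\mu=1}^M\omega_t\Big(|\hat\xi_\mu-\bar\xi_\mu(t)|^2+A_\mu^\dagger A_\mu\Big).\tag{8}
$$

This error is summed, not averaged, over the patterns.

**Theorem 2.** *Assume (3).*

*(i) Suppose that the initial state satisfies, for all $c_k\in\mathbb R^3$ and all $\mu$,*

$$
\mathrm{Var}\Big(\sum_kc_k\cdot\sigma^{(k)}\Big)\le\Lambda\sum_k|c_k|^2,\qquad \omega_0(a_\mu^\dagger a_\mu)-|\omega_0(a_\mu)|^2\le\Lambda .\tag{9}
$$

*Let $\bar\xi,\bar\alpha$ come from the solution of (5) started at the initial expectation values. Then, with $C=C(g,K,\kappa)$,*

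$$
\mathcal E_N(t)\le Ce^{Ct}(1+\Lambda)\,M/N .\tag{10}
$$

*(ii) Let $G_{\mu k}=\pm1$ and let $|\Omega|,|\Omega_\mu|$ be uniformly bounded. Start with all spins along $-e_x$ and all modes in the vacuum. Then, for $t\le1$ and uniformly in $N$ and $M$,*

$$
\frac1N\sum_k\omega_t(\sigma_x^{(k)})=-1+\big[2g^2t^2+O(t^{8/3})\big]\frac MN .\tag{11}
$$

*The trajectory in (i) predicts $-1$. The sampled trajectories of Theorem 1 predict (11) with $4g^2$ in place of $2g^2$.*

Product spin states with coherent modes satisfy (9) with $\Lambda=1$. Thus, for the models in (ii), mean-field theory is asymptotically exact for all such states if and only if $M/N\to0$. Part (ii) also shows that the factor $M/N$ in (7) cannot be improved. The theorem of Ref. [3] follows from the same estimates, as explained after the proof of Theorem 2.

**Pattern recognition at long times.—** The bounds above are informative up to times of order $\log(N/M)$. We now go far beyond this scale for the trajectories that describe retrieval.

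Let the $G_{\mu k}$ be independent unbiased signs. Conjugating with $\sigma_x^{(k)}$ wherever $G_{1k}=-1$, as in Ref. [3], we work in the gauge $G_{1k}=1$. The other rows remain independent unbiased signs. Fix $\Omega,g,\Omega_1,\kappa_1>0$, and let all $\Omega_\mu,\kappa_\mu$ lie in a fixed compact subset of $(0,\infty)$. A single-pattern trajectory is $\bar\xi_\mu=\delta_{\mu1}u$, $\bar\alpha_\mu=\delta_{\mu1}\zeta$, where

$$
\dot u=2(\Omega e_x+2g\,\mathrm{Re}\,\zeta\;e_z)\times u,\qquad \dot\zeta=-\Big(i\Omega_1+\frac{\kappa_1}2\Big)\zeta-igu_z .\tag{12}
$$

Its initial condition does not depend on $N$, and the conserved length $s=|u|$ is taken in $(0,1]$. Define

$$
\lambda_\mu=\frac{2g^2\Omega_\mu}{\Omega_\mu^2+\kappa_\mu^2/4},\quad B_*=\max(\Omega,\lambda_1s),\quad \varphi_*=\pm\sqrt{B_*^2-\Omega^2},\quad u_*=-\frac s{B_*}(\Omega,0,\varphi_*).\tag{13}
$$

The vector $u_*$ gives a stationary point of (12). For $\lambda_1s<\Omega$ it describes the disordered phase. For $\lambda_1s>\Omega$ it is the pattern-recognition solution of Ref. [3], with overlap $|u_{*,z}|=(s^2-\Omega^2/\lambda_1^2)^{1/2}$. Our stability condition is

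$$
\sup_{N,\mu}\lambda_\mu\chi<1,\qquad \chi=\frac{s\,\Omega^2+(1-s^2)\,\mathrm{artanh}(s)\,\varphi_*^2}{B_*^3},\tag{14}
$$

where $(1-s^2)\,\mathrm{artanh}(s)$ is read as $0$ at $s=1$.

**Theorem 3.** *In this setting, assume that $u(t)\to u_*$ for one choice of sign and that (14) holds. Let the initial states be nonrandom in the gauge $G_{1k}=1$, and suppose that*

$$
\omega_0\Big(|\hat\xi_1-u(0)|^2+\sum_\mu A_\mu^\dagger A_\mu\Big)\to0 .\tag{15}
$$

*Then, whenever $M(1+t_N)/N\to0$,*

$$
\sup_{0\le t\le t_N}\mathcal E_N(t)\to0\quad\text{in probability over the patterns.}\tag{16}
$$

*Outline of the proof.* Equations (5) have a decreasing energy, which $N^{-1}\mathcal D$ can raise only at rate $O(M/N)$. This does not yet confine the state, because $\mathcal X$ contains configurations of lower energy near the stationary point. We show that the state retains too much entropy to reach them in times $o(N/M)$. On the remaining configurations, (14) produces an energy barrier.

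If $\lambda_1s\ne\Omega$, then $u(t)\to u_*$ for almost every initial condition of (12) with $|u|=s$. If also $\lambda_\mu\le\lambda_1$ for all $\mu$, as for identical modes, then (14) holds. Both facts are proved at the end of the Supplemental Material.

As an explicit example, take identical modes and prepare the first pattern with a fraction $(1-s)/2$ of its spins flipped. Put the first mode in the coherent state with $\dot\zeta(0)=0$, and the others in the vacuum. If $\lambda_1s>2\Omega$, all hypotheses hold. The overlap relaxes to $(s^2-\Omega^2/\lambda_1^2)^{1/2}$ and stays there for all times $o(N/M)$.

**Discussion.—** Under assumption (3), the accuracy of mean-field theory at finite times is governed by the load $M/N$. The theory holds for any subextensive number of patterns, and it can fail already at short times when the number is extensive. Along the stable trajectories of Theorem 3 it holds as long as $M(1+t)\ll N$. Even at fixed $M$, this extends the range $\log N$ of Ref. [3] to $o(N)$ for overlaps and amplitudes.

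We have not shown that the time scale $N/M$ is optimal, or that (14) is necessary. The limiting dynamics at extensive load is also not identified here.

---

# SUPPLEMENTAL MATERIAL

## S1. Notation and conventions

We write $\alpha_\mu=q_\mu+ip_\mu$ and $\langle F\rangle_t=\int FQ_t\,dx$. The Husimi probability of a set $\mathcal A$ is $Q_t(\mathcal A)$. Single bars denote Euclidean norms. Constants $C,c_0>0$ may change from line to line and never depend on $N$, $M$ or $t$.

Assumption (3) gives

$$
|\xi|\le K\|(m,0)\|,\qquad \frac1N\sum_kh_k^2\le4g^2K^2|\alpha|^2,\qquad |h_k|\le2g\sqrt M\,|\alpha| .\tag{S1}
$$

From (6) we have $\mathrm{Op}[\alpha_\mu]=\hat\alpha_\mu$ and

$$
\mathrm{Op}\Big[\Big(\sum_kc_k\cdot m_k\Big)^2\Big]=\Big(\sum_kc_k\cdot\sigma^{(k)}\Big)^2+2\sum_k|c_k|^2,\qquad \mathrm{Op}[|\alpha_\mu|^2]=\hat\alpha_\mu^\dagger\hat\alpha_\mu+\frac1N .\tag{S2}
$$

Hence $d_t(x)=|\xi-\bar\xi(t)|^2+|\alpha-\bar\alpha(t)|^2$ satisfies

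$$
\mathcal E_N(t)\le\langle d_t\rangle_t\le\mathcal E_N(t)+7M/N .\tag{S3}
$$

Call an initial state *regular* if it has at most $n$ photons for some $n$. Expand $\rho_t$ in a Dyson series around the $g=0$ semigroup, which contracts the trace norm and creates no photons. The $l$th term has at most $n+l$ photons and trace norm at most $(C_Nt)^l\sqrt{(n+l)!/n!}\,/\,l!$, for some $N$-dependent $C_N$. Thus $\rho_t$ is differentiable in time, with all photon moments finite, and $Q_t$ and its derivatives decay faster than any power of $|\alpha|$. This justifies the differentiations and integrations by parts below for regular states.

Every state is the trace-norm limit of its normalized photon-number truncations, so time-integrated identities involving only bounded symbols extend to all states. If the mean photon number is finite, the truncations also make $(1+|\alpha|^2)Q_0$ converge in $L^1$. Our upper bounds for nonnegative symbols of quadratic growth then extend by Fatou's lemma.

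## S2. Proof of the main theorems

The proofs use Lemmata 1–5, which are stated and proved in the next section.

### Proof of Theorem 1

We have $\partial_t(F\circ\Phi_t)=b\cdot\nabla(F\circ\Phi_t)$. For a regular state, Lemma 1 therefore gives

$$
\frac d{d\tau}\langle F\circ\Phi_{t-\tau}\rangle_\tau=\frac1N\langle\mathcal D(F\circ\Phi_{t-\tau})\rangle_\tau .\tag{S4}
$$

By Lemma 2, the right side has modulus at most $2\gamma e^{2L(t-\tau)}M/N$. Integrating over $[0,t]$ bounds $|\langle F\rangle_t-\langle F\circ\Phi_t\rangle_0|$ by the right side of (7). The operator in (7) is bounded and self-adjoint, and regular states are dense. The supremum over them gives its norm. ∎

### Proof of Theorem 2

(i) We apply Lemma 3(b). Since $\bar m_k(t)=R_k(t)\bar m_k(0)$, the quantity $\eta_t^2$ is a sum of $3M$ squares. Each has the form $[\sum_kc_k\cdot(m_k-\bar m_k(0))]^2$ with $|c_k|\le1/N$. By (9) and (S2), $\Delta(t)\le(4\Lambda+7)M/N$. Now (S3) gives (10).

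(ii) Put $\ell=M/N$. We treat both evolutions together, setting

$$
\langle F\rangle^1_t=\langle F\rangle_t,\qquad \langle F\rangle^0_t=\langle F\circ\Phi_t\rangle_0 .
$$

For $\theta\in\{0,1\}$, the generator of $\langle\cdot\rangle^\theta_t$ is $\mathcal A_\theta=b\cdot\nabla+\theta N^{-1}\mathcal D$.

The point $\bar m_k=-e_x$, $\bar\alpha=0$ is stationary for (5). By the proof of (i), the function $W=|\alpha|^2+|\xi_y|^2+|\xi_z|^2\le d_t$ obeys $\langle W\rangle_t^\theta\le C\ell$ for $t\le1$. Consequently,

$$
|b\cdot\nabla Z|\le CrW\ \text{ and }\ |\mathcal DZ|\le CrM\quad\Longrightarrow\quad|\langle Z\rangle^\theta_t-\langle Z\rangle_0|\le Cr\ell t .\tag{S5}
$$

Let $X=N^{-1}\sum_km_{x,k}$ and $Y=N^{-1}\sum_kh_km_{y,k}=2g\,q\cdot\xi_y$. Using $G_{\mu k}^2=1$ and (S10), we find

$$
\mathcal A_\theta X=-2Y,\qquad \mathcal A_\theta Y=Z_1+2Z_2-2\theta g^2\ell X,\tag{S6}
$$

where

$$
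Z_1=2g\sum_\mu\Big[\Big(\Omega_\mu p_\mu-\frac{\kappa_\mu}2q_\mu\Big)\xi_{y,\mu}-2\Omega q_\mu\xi_{z,\mu}\Big],\qquad Z_2=\frac1N\sum_kh_k^2m_{x,k}.
$$

Under $Q_0$ the $q_\mu,p_\mu$ are independent centered Gaussians of variance $1/(2N)$, independent of $m$. Thus $h_k$ is Gaussian with variance $2g^2\ell$, and

$$
\langle X\rangle_0=-1,\qquad\langle Y\rangle_0=\langle Z_1\rangle_0=0,\qquad\langle Z_2\rangle_0=-2g^2\ell .
$$

By (5) and (S1), $|\dot\alpha|+|\dot\xi_y|+|\dot\xi_z|\le C\sqrt W$. So (S5) applies to $X$ and $Z_1$ with $r=1$.

For $Z_2$ we truncate. Given $r\ge1$, let $f(h)=h^2/(1+h^2/r^2)$. Then

$$
|f''|\le2,\qquad |f'|\le2\min(|h|,r),\qquad |hf|\le rh^2,\qquad 0\le h^2-f\le h^4/r^2 .
$$

These bounds and (S1) show that (S5) applies to

$$
Z_3=\frac1N\sum_kf(h_k)m_{x,k},\qquad Z_4=\frac1N\sum_k[h_k^2-f(h_k)] .
$$

Moreover $|Z_2-Z_3|\le3Z_4$ and $\langle Z_4\rangle_0\le C\ell^2/r^2$. Choosing $r=t^{-1/3}$ gives

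$$
|\langle Z_2\rangle^\theta_t-\langle Z_2\rangle_0|\le C\ell(rt+r^{-2})\le C\ell t^{2/3}.
$$

Therefore $\frac d{dt}\langle Y\rangle_t^\theta=-(4-2\theta)g^2\ell+O(\ell t^{2/3})$. Two integrations yield

$$
\langle X\rangle^\theta_t=-1+(4-2\theta)g^2\ell t^2+O(\ell t^{8/3}),
$$

which proves the claims for both values of $\theta$. ∎

*Recovering the theorem of Ref. [3].* Fix $M$ and take $\pm1$ couplings in the gauge $G_{1k}=1$. Let $P$ replace each $m_k$ by its average over the spins with the same column of $G$, leaving $\alpha$ unchanged. This orthogonal projection commutes with $\Phi_t$. For a solution $\bar x=P\bar x$, put $F_t=\|Px-\bar x(t)\|^2$. Lemma 2 gives $F_t\circ\Phi_t\le e^{2Lt}F_0$, and Lemma 3(a) then gives

$$
\langle F_t\rangle_t\le2e^{2Lt}\langle F_0\rangle_0+Ce^{4Lt}M/N .
$$

By (S2), $\langle F_t\rangle_t$ is comparable to the error function of Ref. [3], up to $M$-dependent factors and an additive $O(1/N)$.

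### Proof of Theorem 3

We work on the event $\mathcal G=\{\|G\|\le3\sqrt N\}$, whose probability tends to one. On it $|\xi|\le9$. Limits of random quantities are in probability.

Since $u(t)\to u_*$, the damped amplitude $\zeta(t)$ tends to a stationary value $\zeta_*$, and

$$
2g\,\mathrm{Re}\,\zeta_*=-\lambda_1u_{*,z}=\varphi_* .\tag{S7}
$$

Let $\xi_*=(u_*,0,\dots,0)$, $\alpha_*=(\zeta_*,0,\dots,0)$ and $d_*=|\xi-\xi_*|^2+|\alpha-\alpha_*|^2$.

*Step 1: bounded times.* In Lemma 3(b) all rotations $R_k(t)$ coincide, and they carry $u(0)$ to $u(t)$. Hence $\eta_t=|\xi-\bar\xi(0)|$ and $\Delta(t)=\langle d_0\rangle_0$. The density $Q_0$ is nonrandom, and averaging over the patterns at fixed $x$ gives $\mathbb E\sum_{\mu\ge2}|\xi_\mu|^2\le9M/N$. With (15) and (S2), this shows $\langle d_0\rangle_0\to0$. Thus, for every fixed $T$,

$$
\sup_{t\le T}\langle d_t\rangle_t\to0 .\tag{S8}
$$

*Step 2: trapping.* Take $E,E_*,c_1,r_1$ from Lemma 5. Fix $0<\varepsilon\le r_1/2$ and put $\delta=c_1\varepsilon/4$. Let $\vartheta$ be smooth and nonincreasing, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Define

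$$
F=\vartheta(d_*/\varepsilon)\;\vartheta\big((E-E_*)/\delta\big).
$$

On $\{d_*\le1\}$, the norm $\|b\|$ and the first two derivatives of $E$ and $d_*$ are bounded uniformly in $N$ and $M$. In particular, Lemma 2 at $t=0$ gives $|\mathcal DF|\le C_\varepsilon M$.

The second factor of $F$ does not decrease along the flow. The derivative of the first factor contributes only where $\varepsilon\le d_*\le2\varepsilon$ and $E-E_*\le2\delta$. At such points $E-E_*<c_1d_*-\delta$, so by Lemma 5 they lie in the set $\mathcal B_\delta$ of (S15). Hence $b\cdot\nabla F\ge-C_\varepsilon\mathbf 1_{\mathcal B_\delta}$.

Let primes refer to the modified initial state of Lemma 4. For $T\le t\le t_N$, Lemma 1 gives

$$
\langle F\rangle'_t\ge\langle F\rangle'_T-C_\varepsilon\Big[\frac{Mt_N}N+\int_0^{t_N}Q'_\tau(\mathcal B_\delta)\,d\tau\Big].\tag{S9}
$$

The bracket tends to zero by Lemma 4 and Markov's inequality, since $t_N\le N$ eventually. Removing the primes from $\langle F\rangle'$ costs at most $\|\rho_0-\rho_0'\|_1\to0$, uniformly in time.

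There is an $N$-independent $\varepsilon'\in(0,\varepsilon]$ such that $F=1$ on $\{d_*\le\varepsilon'\}$. Choose $T$ so that $|u(t)-u_*|^2+|\zeta(t)-\zeta_*|^2\le\varepsilon'/4$ for all $t\ge T$. Then $\langle F\rangle_T\to1$ by (S8), and (S9) implies

$$
\sup_{T\le t\le t_N}Q_t(d_*>2\varepsilon)\to0 .
$$

*Step 3: large amplitudes.* We have $b\cdot\nabla|\alpha|^2\le-(\min_\mu\kappa_\mu)|\alpha|^2+18g|\alpha|$. Fix $r>|\zeta(0)|+1$, independent of $N$, such that this is negative for $|\alpha|\ge r$. The function

$$
U=|\alpha|^2\big[1-\vartheta(|\alpha|^2/r^2)\big]
$$

satisfies $b\cdot\nabla U\le0$, $|\mathcal DU|\le CM$ and $U\le C|\alpha-\bar\alpha(0)|^2$. Therefore

$$
\sup_{t\le t_N}\langle U\rangle_t\le C\langle d_0\rangle_0+CMt_N/N\to0 .
$$

Finally, $d_*\le2\varepsilon+C\,\mathbf 1_{\{d_*>2\varepsilon\}}+2U$, and $d_t\le2d_*+\varepsilon$ for $t\ge T$. The three steps give $\sup_{t\le t_N}\langle d_t\rangle_t\le5\varepsilon+o(1)$. Since $\varepsilon$ is arbitrary, (S3) proves (16). ∎

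## LEMMATA

**Lemma 1.** *Let the initial state be regular, and let $F$ and its first two derivatives be polynomially bounded. Then $\frac d{dt}\langle F\rangle_t=\langle b\cdot\nabla F+N^{-1}\mathcal DF\rangle_t$, where*

$$
\mathcal D=\sum_\mu\Big[\frac{\kappa_\mu}4\big(\partial_{q_\mu}^2+\partial_{p_\mu}^2\big)+g\sum_kG_{\mu k}\big(v_k\cdot\nabla_k\,\partial_{p_\mu}-(e_z\times m_k)\cdot\nabla_k\,\partial_{q_\mu}\big)\Big].\tag{S10}
$$

*Here $v_k=3e_z-\frac13m_{z,k}m_k$ and $\nabla_k=\partial/\partial m_k$.*

*Proof.* We record how operations on $O=\mathrm{Op}[F]$ act on the symbol $F$.

For one mode, with $z=\sqrt N\alpha$, we have $a|z\rangle\langle z|=z|z\rangle\langle z|$ and $a^\dagger|z\rangle\langle z|=(\bar z+\partial_z)|z\rangle\langle z|$. Integrating by parts, the products $aO$, $a^\dagger O$, $Oa^\dagger$, $Oa$ correspond to $z$, $\bar z-\partial_z$, $\bar z$, $z-\partial_{\bar z}$. With $V=a+a^\dagger$, it follows that

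$$
\begin{aligned}
i[V,O]&\leftrightarrow-N^{-1/2}\partial_p,\\
\tfrac12\{V,O\}&\leftrightarrow2\sqrt N\,q-\tfrac12N^{-1/2}\partial_q,\\
i[a^\dagger a,O]&\leftrightarrow p\,\partial_q-q\,\partial_p,\\
a^\dagger Oa-\tfrac12\{a^\dagger a,O\}&\leftrightarrow-\tfrac12(q\,\partial_q+p\,\partial_p)+\tfrac1{4N}(\partial_q^2+\partial_p^2).
\end{aligned}
$$

For one spin, rotation covariance gives $i[c\cdot\sigma,O]\leftrightarrow2(c\times m)\cdot\nabla$. With $n=m/3$ and the divergence taken on the unit sphere, direct computation gives

$$
\tfrac12\{\sigma_z,1+n\cdot\sigma\}=\sigma_z+n_z=3n_z(1+n\cdot\sigma)+\mathrm{div}\big[(e_z-n_zn)(1+n\cdot\sigma)\big].
$$

Integration by parts then yields $\frac12\{\sigma_z,O\}\leftrightarrow m_z-v\cdot\nabla$.

We insert these rules into (1), using

$$
i[V\sigma_z,O]=i\big[V,\tfrac12\{\sigma_z,O\}\big]+\tfrac12\big\{V,i[\sigma_z,O]\big\}.
$$

The first-order terms are $b\cdot\nabla$ and the second-order terms are $N^{-1}\mathcal D$. ∎

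**Lemma 2.** *For $x\in\mathcal X$ and every vector $y$, the inner product of the norm $\|\cdot\|$ satisfies $(y,Db(x)y)\le L\|y\|^2$. In particular $\|D\Phi_t\|\le e^{Lt}$. Moreover, for every $C^2$ function $F$,*

$$
|\mathcal D(F\circ\Phi_t)|\le2\gamma Me^{2Lt}\,\big(\|DF\|+\|D^2F\|\big)\circ\Phi_t .\tag{S11}
$$

*Proof.* Let $y_{\rm s}$ and $y_{\rm b}$ be the spin and boson parts of $y$. Rotations contribute nothing to $(y,Db\,y)$, and damping contributes a nonpositive term. By (S1) and $|m_k|\le3$, the two coupling terms contribute at most

$$
(12gK+gK)\,\|y_{\rm s}\|\,\|y_{\rm b}\|\le L\|y\|^2 .
$$

Say that a family $(y_j)_{j=1}^{2M}$ *has bound* $\Gamma$ if $\|\sum_jc_jy_j\|\le\Gamma|c|$ for all $c\in\mathbb R^{2M}$. At a fixed point $x$, Eq. (S10) has the form

$$
\mathcal DF=\sum_{j=1}^{2M}D^2F[y_j,y_j'] .
$$

The $y_j$ are the unit vectors along the $q_\mu$ and $p_\mu$, and they have bound $1$. The vector $y'_j$ has boson part $\kappa_\mu y_j/4$. Its spin components are $-gG_{\mu k}\,e_z\times m_k$ for the $q_\mu$ direction and $gG_{\mu k}v_k$ for the $p_\mu$ direction. The vectors $v_k$ and $e_z\times m_k$ are orthogonal and have length at most $3$. By (3), the family $(y_j')$ therefore has bound $\gamma$.

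The transported families $y_j(t)=D\Phi_t\,y_j$ and $y'_j(t)=D\Phi_t\,y'_j$ have bounds $e^{Lt}$ and $\gamma e^{Lt}$. The chain rule gives

$$
\mathcal D(F\circ\Phi_t)=\sum_jD^2F[y_j(t),y_j'(t)]+DF[Z(t)],\qquad Z(t)=\sum_jD^2\Phi_t[y_j,y_j'].\tag{S12}
$$

The first term has modulus at most $2M\gamma e^{2Lt}\|D^2F\|$.

To bound $Z$, let $J(y,y')$ have zero boson part and spin components $2h_k(y)\,e_z\times m_k(y')$. Then $D^2b[y,y']=J(y,y')+J(y',y)$, so that

$$
\dot Z=Db\,Z+\sum_j\big[J(y_j(t),y'_j(t))+J(y'_j(t),y_j(t))\big],\qquad Z(0)=0 .
$$

Consider any two families with bounds $\Gamma$ and $\Gamma'$. By (S1), for every $k$,

$$
\sum_jh_k(y_j)^2=\sup_{|c|=1}h_k\Big(\sum_jc_jy_j\Big)^2\le4g^2M\Gamma^2 .
$$

The Cauchy–Schwarz inequality in $j$ then gives

$$
\Big\|\sum_jJ(y_j,y_j')\Big\|^2\le16g^2M\Gamma^2\sum_j\|y_j'\|^2\le32\,(gM\Gamma\Gamma')^2 .
$$

Applying this to both source terms, we obtain

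$$
\|Z(t)\|\le8\sqrt2\,gM\gamma\int_0^te^{L(t-\tau)}e^{2L\tau}d\tau\le2M\gamma e^{2Lt}.
$$

Together with (S12), this proves (S11). ∎

**Lemma 3.** *Let the initial mean photon number be finite. The constants below depend only on $g,K,\kappa$.*

*(a) Let $F=|Px-y|^2$, where $P$ is a linear map of norm at most $K$ into a Euclidean space and $y$ is fixed. Then*

$$
\langle F\rangle_t\le2\langle F\circ\Phi_t\rangle_0+Ce^{4Lt}M/N .
$$

*(b) Let $\bar\xi(t)$ be continuous, and let $\bar\alpha(t)$ solve the mode equation in (5) with source $\bar\xi$. Let $R_k(t)$ be the rotations that solve the spin equation in (5) with amplitudes $\bar\alpha(t)$ and $R_k(0)=1$. Define*

$$
\tilde x(t)=\big((R_k(t)m_k)_k,\bar\alpha(t)\big),\qquad \eta_t(x)=|\xi(\tilde x(t))-\bar\xi(t)|,
$$

*and $\Delta(t)=\langle|\alpha-\bar\alpha(0)|^2\rangle_0+\sup_{\tau\le t}\langle\eta_\tau^2\rangle_0$. Then*

$$
\langle d_t\circ\Phi_t\rangle_0+\langle d_t\rangle_t\le Ce^{Ct}\big[\Delta(t)+M/N\big].
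$$

*Proof.* (a) It suffices to treat regular states. We have $\|DF\|\le2K\sqrt F$ and $\|D^2F\|\le2K^2$. Put $f(\tau)=\langle F\circ\Phi_{t-\tau}\rangle_\tau$ and $f_*=\max_{[0,t]}f$. Equations (S4) and (S11), with Jensen's inequality, give

$$
f_*\le f(0)+\varepsilon\big(1+\sqrt{f_*}\big),\qquad\varepsilon=\frac{2K^2\gamma}L\,e^{2Lt}\,\frac MN .
$$

Hence $f_*\le2f(0)+2\varepsilon+\varepsilon^2$. The claim follows because $M\le N$.

(b) The curve $\tilde x$ stays in $\mathcal X$ and satisfies $\|\dot{\tilde x}-b(\tilde x)\|\le g\eta_t$. Since $\mathcal X$ is convex, the first inequality of Lemma 2 yields

$$
\|\Phi_t(x)-\tilde x(t)\|\le e^{Lt}\Big(|\alpha-\bar\alpha(0)|+g\int_0^t\eta_\tau\,d\tau\Big).
$$

Also $d_t(\Phi_t(x))^{1/2}\le K\|\Phi_t(x)-\tilde x(t)\|+\eta_t$. Squaring and averaging bounds $\langle d_t\circ\Phi_t\rangle_0$. Part (a), with $Px=(\xi,\alpha)$, then bounds $\langle d_t\rangle_t$. ∎

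The last two lemmata are stated under the hypotheses of Theorem 3. Let $S(s)$ be the Shannon entropy, in natural units, of the probabilities $(1\pm s)/2$. For $B\in\mathbb R^3$ define

$$
\Psi(B)=\frac{\ln[2\cosh(\beta|B|)]-S(s)}\beta,\qquad\beta=\frac{\mathrm{artanh}(s)}{B_*},\tag{S13}
$$

if $s<1$, and $\Psi(B)=|B|$ if $s=1$. This function is $1$-Lipschitz, and it is smooth near $\mathbf B=(\Omega,0,\varphi_*)$. Direct computation gives

$$
\Psi(\mathbf B)=sB_*,\qquad\nabla\Psi(\mathbf B)=-u_*,\qquad\partial_z^2\Psi(\mathbf B)=\chi .\tag{S14}
$$

For $c\in(\mathbb R^3)^M$, put $B_k(c)=\sum_\mu G_{\mu k}c_\mu$ and $\bar\Psi(c)=\mathbb E\,\Psi(B_1(c))$. Since $\mathbb E\,G_{\mu k}G_{\nu k}=\delta_{\mu\nu}$, the function $\bar\Psi$ is also $1$-Lipschitz. With $c_*=(\mathbf B,0,\dots,0)$, we define the set of overpolarized configurations

$$
\mathcal B_\delta=\big\{x:\ |\alpha-\alpha_*|\le1,\ \text{ and }\ c\cdot\xi<-\bar\Psi(c)-\delta\ \text{ for some }c\text{ with }|c-c_*|\le1\big\}.\tag{S15}
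$$

**Lemma 4.** *There are nonrandom states $\rho_0'$, with $\|\rho_0'-\rho_0\|_1\to0$, that have the following property. For each $\delta>0$ there is $c_0>0$ such that, for large $N$,*

$$
\sup_{t\le t_N}\mathbb E\big[\mathbf 1_{\mathcal G}\,Q'_t(\mathcal B_\delta)\big]\le e^{-c_0N}.\tag{S16}
$$

*Proof.* If $s=1$, take $\rho_0'=\rho_0$ and go directly to Step 3.

*Step 1: initial entropy.* On the subspace of total spin $j$ we have $|\hat\xi_1|^2=4j(j+1)/N^2$. The identity

$$
|\hat\xi_1|^2-s^2=\big(\hat\xi_1+u(0)\big)\cdot\big(\hat\xi_1-u(0)\big)
$$

and (15) give $\omega_0\big((|\hat\xi_1|^2-s^2)^2\big)\to0$. Hence there is a sequence $s_N\to s$ such that the projection onto $2j/N\le s_N$ has expectation tending to one. Let $\rho_0'$ be the normalized compression of $\rho_0$ to its range. Then $\|\rho_0'-\rho_0\|_1\to0$.

Permuting the spins is equivalent to permuting the columns of $G$, which preserves both the law of $G$ and the event $\mathcal G$. The expectation in (S16) is therefore unchanged if $\rho_0'$ is replaced by its average $\tilde\rho_0$ over spin permutations. Permutation averaging is also used for quantum Hopfield models in Ref. [17].

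Each eigenspace of $\tilde\rho_0$ with nonzero eigenvalue is invariant under permutations and lies in the subspace $2j/N\le s_N$. By Schur–Weyl duality, the irreducible representation of the permutation group at total spin $j$ has dimension

$$
\frac{2j+1}{N/2+j+1}\binom N{N/2+j}\ge\frac{e^{NS(2j/N)}}{(N+1)^2}.
$$

Since $S$ is decreasing, every nonzero eigenvalue has multiplicity at least $e^{NS(s)-o(N)}$. Thus $\|\tilde\rho_0\|\le e^{-NS(s)+o(N)}$.

*Step 2: entropy loss.* Take a regular initial state and an integer $l\ge2$, and write $\rho_t=\sum_i\pi_i|i\rangle\langle i|$. For each mode, Young's inequality $\pi_i^{l-1}\pi_j\le\frac{l-1}l\pi_i^l+\frac1l\pi_j^l$ gives

$$
\mathrm{Tr}(\rho_t^{l-1}a\rho_ta^\dagger)\le\frac{l-1}l\mathrm{Tr}(\rho_t^laa^\dagger)+\frac1l\mathrm{Tr}(\rho_t^la^\dagger a)\le\mathrm{Tr}(\rho_t^la^\dagger a)+\mathrm{Tr}\rho_t^l .
$$

The Hamiltonian does not change $\mathrm{Tr}\rho_t^l$, so $\frac d{dt}\mathrm{Tr}\rho_t^l\le l\kappa M\,\mathrm{Tr}\rho_t^l$. Integrating, taking $l$th roots and letting $l\to\infty$, we obtain $\|\rho_t\|\le e^{\kappa Mt}\|\rho_0\|$. This extends to all states by continuity. Since $Mt_N=o(N)$,

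$$
\sup_{t\le t_N}\|\tilde\rho_t\|\le e^{-NS(s)+o(N)} .\tag{S17}
$$

*Step 3: counting states.* On $\mathcal G$, the function $c\mapsto c\cdot\xi+\bar\Psi(c)$ is $10$-Lipschitz. The ball $|c-c_*|\le1$ has a $(\delta/40)$-net with at most $(1+80/\delta)^{3M}=e^{o(N)}$ points [18]. It thus suffices to prove an exponential bound, uniform in $c$, for one fixed $c$ and with $3\delta/4$ in place of $\delta$.

The variables $\Psi(B_k)$ are independent and identically distributed. They are uniformly sub-Gaussian, since $|c|$ is bounded and $\Psi$ is Lipschitz. By Hoeffding's inequality [18], outside an event of probability $e^{-c_0N}$ we have $\sum_k\Psi(B_k)\le N\bar\Psi(c)+N\delta/4$. Fix such patterns in $\mathcal G$. As $Nc\cdot\xi=\sum_kB_k\cdot m_k$, it remains to bound the Husimi probability of

$$
\Big\{\sum_kB_k\cdot m_k<-\sum_k\Psi(B_k)-\frac{N\delta}2\Big\}\times\big\{|\alpha-\alpha_*|\le1\big\}.
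$$

Its measurement operator is a product $\Pi_{\rm s}\otimes\Pi_{\rm b}$ of operators between $0$ and $1$. The volume of the unit ball in $\mathbb C^M$ gives $\mathrm{Tr}\,\Pi_{\rm b}=N^M/M!=e^{o(N)}$.

The spin event is invariant under rotating each $m_k$ about $B_k$. So $\Pi_{\rm s}$ is diagonal in a product eigenbasis of the operators $B_k\cdot\sigma^{(k)}$. In each basis state, the outcomes $B_k\cdot m_k$ are independent and bounded by $3|B_k|$, and their means are the eigenvalues. Since $\sum_k|B_k|^2\le9N|c|^2$, Hoeffding's inequality gives

$$
\Pi_{\rm s}\le P_c+e^{-c_0N}.
$$

Here $P_c$ projects onto the eigenvalues of $\sum_kB_k\cdot\sigma^{(k)}$ that are at most $-\sum_k\Psi(B_k)-N\delta/4$.

If $s=1$, then $P_c=0$ and the proof is complete. If $s<1$, then (S13) gives

$$
\mathrm{Tr}P_c\le e^{-\beta\sum_k\Psi(B_k)-\beta N\delta/4}\prod_k2\cosh(\beta|B_k|)=e^{NS(s)-\beta N\delta/4}.
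$$

By (S17), the probability in question is at most

$$
e^{-c_0N}+\|\tilde\rho_t\|\;\mathrm{Tr}P_c\;\mathrm{Tr}\,\Pi_{\rm b}\le e^{-c_0N}+e^{-\beta N\delta/4+o(N)},
$$

uniformly in $c$ and in $t\le t_N$. ∎

**Lemma 5.** *Put $\varphi_\mu=2gq_\mu$ and $w_\mu=\Omega_\mu p_\mu-\kappa_\mu q_\mu/2$. Define*

$$
E=\Omega\,\xi_{x,1}+\sum_\mu\Big(\frac{w_\mu^2}{\Omega_\mu}+\frac{\varphi_\mu^2}{2\lambda_\mu}+\varphi_\mu\xi_{z,\mu}\Big),\tag{S18}
$$

*and let $E_*=\varphi_*^2/(2\lambda_1)-sB_*$ be its value at $(\xi_*,\alpha_*)$. Then*

$$
b\cdot\nabla E=-2\sum_\mu\frac{\kappa_\mu}{\Omega_\mu}w_\mu^2\le0 .\tag{S19}
$$

*Moreover, there are $c_1>0$ and $r_1\in(0,1]$, independent of $N$, $M$ and $\delta$, such that*

$$
E-E_*\ge c_1d_*-\delta\qquad\text{whenever }d_*\le r_1\text{ and }x\notin\mathcal B_\delta .\tag{S20}
$$

*Proof.* Along (5) we have $\dot q_\mu=w_\mu$ and

$$
\dot w_\mu=-\kappa_\mu w_\mu-(\Omega_\mu^2+\kappa_\mu^2/4)\,q_\mu-g\Omega_\mu\xi_{z,\mu}.\tag{S21}
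$$

The spin-dependent part of $E$ is $E_{\rm s}=N^{-1}\sum_k(\Omega e_x+h_ke_z)\cdot m_k$. The precession of $m_k$ about its own field does not change it. Collecting the remaining terms gives (S19).

By (S14), Taylor's theorem and the Lipschitz property, for every $B\in\mathbb R^3$,

$$
\Psi(\mathbf B+B)\le sB_*-u_*\cdot B+\tfrac12B\cdot\Psi''(\mathbf B)B+C|B|^3 .
$$

Take $B=B_1(y)$ with $y\in(\mathbb R^3)^M$, and average over the patterns. We have $\mathbb E\,G_{\mu1}=\delta_{\mu1}$ and $\mathbb E\,G_{\mu1}G_{\nu1}=\delta_{\mu\nu}$. Khintchine's inequality gives $\mathbb E|B_1(y)|^3\le C|y|^3$. Hence

$$
\bar\Psi(c_*+y)\le sB_*-y\cdot\xi_*+\tfrac12\sum_\mu y_\mu\cdot\Psi''(\mathbf B)y_\mu+C|y|^3 .\tag{S22}
$$

Let $\phi_\mu=\varphi_\mu-\delta_{\mu1}\varphi_*$ and $\Xi=\xi-\xi_*$. Choose $y_\mu=\phi_\mu e_z-\nu\,\Xi_\mu$, with $\nu\in(0,1)$ to be fixed. For small $r_1$ we have $|y|\le1$. Since $x\notin\mathcal B_\delta$,

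$$
E_{\rm s}=(c_*+y)\cdot\xi+\nu\,\Xi\cdot\xi\ge-\bar\Psi(c_*+y)-\delta+\nu\,\Xi\cdot\xi .
$$

We insert (S22) and add the bosonic part of $E$. The terms linear in $\phi_1$ cancel by (S7), which leaves

$$
E-E_*\ge\sum_\mu\Big[\frac{w_\mu^2}{\Omega_\mu}+\frac12\Big(\frac1{\lambda_\mu}-\chi\Big)\phi_\mu^2\Big]+\nu|\Xi|^2-C\big(\nu|\phi||\Xi|+\nu^2|\Xi|^2+|\phi|^3\big)-\delta .
$$

By (14), and because $w$ vanishes at $\alpha_*$, the sum is at least $c_0|\alpha-\alpha_*|^2$. Choosing first $\nu$ and then $r_1$ small absorbs the term with coefficient $C$ and gives (S20). ∎

## Stationary solutions and their basins

Here we prove the statements made after Theorem 3. Assume $\lambda_1s\neq\Omega$.

*The stability condition.* If $\lambda_1s<\Omega$, then $\chi=s/\Omega<1/\lambda_1$. If $\lambda_1s>\Omega$, then $\varphi_*\ne0$, and the inequality $(1-s^2)\,\mathrm{artanh}(s)<s$ gives $\chi<s/B_*=1/\lambda_1$. So (14) holds whenever $\lambda_\mu\le\lambda_1$ for all $\mu$.

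*Convergence.* Equations (12) are the case $N=M=1$ of (5). Their energy (S18) has compact sublevel sets on $\{|u|=s\}\times\mathbb C$. On an orbit of constant energy, (S19) forces $w_1=0$. Then $\zeta$ is constant, and (S21) shows that $u_z=-\varphi_1/\lambda_1$ is constant. It follows that $u_y=0$ and $\dot u_x=0$, so the orbit is stationary.

At a stationary point, $u$ is parallel or antiparallel to $(\Omega,0,\varphi_1)$, and $\varphi_1=-\lambda_1u_z$. The solutions are $u=\pm se_x$ and, if $\lambda_1s>\Omega$, the two points (13). They are finite in number, so by LaSalle's principle every trajectory converges to one of them.

Put $\varpi^2=\Omega_1^2+\kappa_1^2/4$. The linearization at $u=\pm se_x$ has characteristic polynomial

$$
(z^2+\kappa_1z+\varpi^2)(z^2+4\Omega^2)\pm4s\Omega\lambda_1\varpi^2 .
$$

For the upper sign, the third Hurwitz determinant is $-4\kappa_1^2s\Omega\lambda_1\varpi^2<0$. For the lower sign and $\lambda_1s>\Omega$, the polynomial is negative at $z=0$. In both cases there is a root with positive real part. By the center-stable manifold theorem, the trajectories converging to such a point lie in a countable union of submanifolds of positive codimension. Hence $u(t)\to u_*$ for almost every initial condition.

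*The explicit example.* The product state described in the main text satisfies (15) with $u(0)=se_z$, $w_1(0)=0$ and $\varphi_1(0)=-\lambda_1s$. The initial energy of the trajectory is $-\lambda_1s^2/2$, which lies below $-s\Omega$ when $\lambda_1s>2\Omega$. On the other hand, $E\ge-s\Omega$ wherever $\varphi_1=0$. So $\varphi_1$ stays negative and cannot tend to zero. The trajectory therefore converges to the point (13) with positive overlap.
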